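\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{A Short Proof of Bilinear Controllability of an Advection-Diffusion Equation to Uniformly Positive Lipschitz Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elamvazhuthi, Kuiper, Kawski, and Berman showed that a bounded velocity field can steer the advection-diffusion equation with zero boundary flux, in any prescribed time, from any square-integrable probability density to any probability density that has a bounded gradient and a positive lower bound. Their domain is bounded and connected, is $C^{1,1}$ or convex, and satisfies a chain condition. We give a short proof that works on every bounded connected Lipschitz domain. The controlled trajectory is a time-dependent convex combination of the uncontrolled solution and the target. The gradient of the uncontrolled solution cancels from the formula for the control, so no boundary regularity theory is needed. Gaussian heat kernel estimates are not needed either. We also deduce the corresponding result for advection-diffusion-reaction systems on strongly connected graphs.
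\end{abstract}

\section{Introduction}

The density of a large swarm of independent diffusing agents obeys an advection-diffusion, or Fokker-Planck, partial differential equation (PDE). If the velocity field of the agents is the control, then the control multiplies the state, and deciding which densities can be reached is a \emph{bilinear} controllability problem. Blaqui\`ere \cite{Bla} and Dai Pra \cite{Dai} treated it on $\mathbb{R}^n$, and Porretta \cite{Por} on the torus, with square-integrable controls. More recently, Duprez and Lissy \cite{DL} obtained local controllability to regular trajectories with a localized drift and Dirichlet boundary conditions, and Barbu \cite{Bar} studied exact controllability in connection with McKean-Vlasov equations.

This paper concerns the main theorem of Elamvazhuthi, Kuiper, Kawski, and Berman \cite[Theorem IV.13]{EKKB}, which followed a one-dimensional result in \cite{EKB}. There the agents are confined to a bounded connected domain that is $C^{1,1}$ or convex and satisfies a chain condition. The theorem says that every probability density $y^0\in L^2$ can be steered in any positive time to every uniformly positive probability density $f\in W^{1,\infty}$ by a \emph{bounded} velocity field. Its proof has three preparatory control phases, followed by infinitely many phases of density feedback with gains tending to infinity. The feedback contains the gradient of the state, and most of the work goes into bounding that gradient. This takes two weighted semigroups, a spectral gap, an elliptic $W^{2,p}$ bootstrap for $C^{1,1}$ domains, and separate gradient estimates for convex domains. Positivity of the state comes from Gaussian lower bounds on the Neumann heat kernel.

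Our contribution is a proof in which the gradient of the state never has to be bounded. Let $p(t)$ be the uncontrolled solution starting from $y^0$. Let $\theta(t)$ vanish on the first half of the time interval and then rise linearly to $1$. We prescribe the trajectory
\begin{equation}\label{eq:path}
y(t)=(1-\theta(t))\,p(t)+\theta(t)\,f .
\end{equation}
Because $p$ solves the heat equation, its derivatives cancel:
\[
y_t-\Delta y=\theta'(f-p)-\theta\Delta f .
\]
The control is therefore $(\theta\nabla f+\theta'\bF)/y$, where $\bF$ is any field with zero normal component and $-\nabla\cdot\bF=f-p$. It remains to bound $p$ above and below on the second half of the interval, and to find a bounded $\bF$. We derive both facts from the Poincar\'e-Sobolev inequalities and the interior maximum principle. The argument covers all bounded connected Lipschitz domains at once, with no chain condition. It yields an open-loop control, and does not reproduce the feedback law used in the proof in \cite{EKKB}.

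The ingredients have well-known origins. Interpolating two densities linearly and solving a divergence equation is Moser's method \cite{Mos}; see \cite[Section 8.1]{Ela} for its use in control. A version of it gives the path controllability result \cite[Theorem IV.14]{EKKB} for paths in $W^{2,\infty}$. Applied to the segment from a fixed density $p(\tau)$ to $f$, that method would still require gradient bounds, both for $p(\tau)$ and for a Neumann Poisson problem. We avoid the first by letting $p$ continue to evolve in \eqref{eq:path}, as in the familiar time cutoff argument for linear equations controlled on the whole domain. We avoid the second by solving the divergence equation by duality, as in Bourgain and Brezis \cite{BB}. The upper bound on $p$ is obtained by Nash's argument \cite{Nas}. The principle that smoothing improves interior positivity to uniform positivity appears, in a different form, in the work of Arendt, ter Elst, and Gl\"uck \cite{AEG}.

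Section \ref{sec:not} fixes notation and lists the textbook facts that we use. Section \ref{sec:prob} states the control problem. Section \ref{sec:ctrl} proves the main theorem and applies it to systems with reaction terms, and Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}

Throughout, $\Omega\subset\mathbb{R}^n$ is a bounded connected open set with Lipschitz boundary and outward normal $\mathbf{n}$. This class contains the bounded $C^{1,1}$ domains and the bounded convex domains \cite[Corollary 1.2.2.3]{Gri}. Functions are real-valued. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ or $L^r(\Omega)^n$, $\phi_\Omega$ for the mean of $\phi$ over $\Omega$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^1(\Omega)^*$ with $H^1(\Omega)$. The measure and the indicator function of a set $B$ are $|B|$ and $\mathbf{1}_B$. A \emph{probability density} is a non-negative function on $\Omega$ with integral $1$.

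We use the following standard facts.

\emph{(F1) Poincar\'e-Sobolev inequalities} \cite[Chapters 11--12]{Leo}. There are $C_\Omega>0$ and $q\in(2,\infty)$ such that, for all $\phi\in H^1(\Omega)$,
\begin{align}
\|\phi-\phi_\Omega\|_1&\le C_\Omega\|\nabla\phi\|_1, \label{eq:P1}\\
\|\phi-\phi_\Omega\|_q&\le C_\Omega\|\nabla\phi\|_2. \label{eq:P2}
\end{align}

\emph{(F2) The Neumann heat semigroup} \cite[Chapter 4]{Ouh}. The semigroup $(\T(t))_{t\ge0}$ on $L^2(\Omega)$ associated with the form $\int_\Omega\nabla u\cdot\nabla\phi$ on $H^1(\Omega)$ is self-adjoint, preserves non-negativity, and fixes constants. Consequently it preserves integrals and constant lower bounds, and it does not increase the $L^1$ norm.

\emph{(F3) Interior strong maximum principle.} A distributional solution of $p_t=\Delta p$ in $\Omega\times(0,\infty)$ is smooth there \cite[Theorem 4.4.1]{Hor}. If it is non-negative and vanishes at a point $(\mathbf{x},s)$ of this open set, then $p(\cdot,s)\equiv0$. This is \cite[Section 2.3.3]{Eva} applied on interior cylinders, and it involves no property of $\partial\Omega$.

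\section{Problem Formulation}\label{sec:prob}

For a final time $t_f>0$ and a velocity field $\bv\in L^\infty([0,t_f];L^\infty(\Omega)^n)$, consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
&y_t=\Delta y-\nabla\cdot(\bv y) &&\text{in }\Omega\times(0,t_f),\\
&\mathbf{n}\cdot(\nabla y-\bv y)=0 &&\text{on }\partial\Omega\times(0,t_f),\\
&y(0)=y^0\in L^2(\Omega).
\end{aligned}
\end{equation}
Let $W$ be the space of all $y\in L^2(0,t_f;H^1(\Omega))$ such that $y_t\in L^2(0,t_f;H^1(\Omega)^*)$. Every $y\in W$ belongs to $C([0,t_f];L^2(\Omega))$, and $\|y\|_2^2$ is absolutely continuous with derivative $2\langle y_t,y\rangle$ \cite[Chapter XVIII]{DaL}.

\begin{definition}\label{def:sol}
A \textbf{solution} of \eqref{eq:sys} is a function $y\in W$ with $y(0)=y^0$ such that, for almost every $t$ and all $\phi\in H^1(\Omega)$,
\begin{equation}\label{eq:weak}
\langle y_t,\phi\rangle+\int_\Omega\nabla y\cdot\nabla\phi=\int_\Omega y\,\bv\cdot\nabla\phi .
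\end{equation}
\end{definition}

There is at most one solution. Indeed, the difference $w$ of two solutions satisfies
\[
\frac12\frac{d}{dt}\|w\|_2^2=-\|\nabla w\|_2^2+\int_\Omega w\,\bv\cdot\nabla w\le\frac14\|\bv\|_\infty^2\|w\|_2^2,
\]
so $w=0$ by Gr\"onwall's inequality. For $\bv=\mathbf{0}$ the solution is $\T(t)y^0$.

A solution is also a \emph{mild} solution. Writing \eqref{eq:weak} as $y_t=A(t)y$ in $H^1(\Omega)^*$, we have $y(t)=y^0+\int_0^tA(s)y(s)\,ds$. For piecewise constant $A$, this is the identity that defines mild solutions in \cite[Definition II.5]{EKKB}. (For its time-varying control, that paper applies the definition to the closed-loop equation, whose weak form is again \eqref{eq:weak}.) For arbitrary bounded $\bv$, testing \eqref{eq:weak} at time $s$ with $\T(t-s)\phi$ and integrating over $(0,t)$ gives the usual variation of constants formula.

\begin{problem}\label{prob}
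Let $t_f>0$, and let $y^0$ and $f$ be probability densities. Find a bounded velocity field for which the solution of \eqref{eq:sys} equals $f$ at time $t_f$.
\end{problem}

\section{Controllability Analysis}\label{sec:ctrl}

\subsection{Controllability of the Advection-Diffusion Equation}

We need two lemmas. The first bounds the uncontrolled solution from above and below.

\begin{lemma}\label{lem:heat}
Let $y^0\in L^2(\Omega)$ be a probability density, let $p(t)=\T(t)y^0$, and let $\tau>0$. Then $p$ is continuous from $[\tau,\infty)$ into $L^\infty(\Omega)$, and there is $m>0$ such that $p(t)\ge m$ for all $t\ge\tau$.
\end{lemma}

\begin{proof}
Put $s=\tau/2$. We first show that, for some $K$,
\begin{equation}\label{eq:ultra}
\|\T(s)g\|_\infty\le K\|g\|_2\qquad\text{for all }g\in L^2(\Omega).
\end{equation}
Take $\psi\in L^2(\Omega)$ with $\|\psi\|_1\le1$. Then $w(t)=\T(t)\psi-\psi_\Omega$ has mean zero and $\|w(t)\|_1\le2$. Set $E=\|w\|_2^2$ and $\gamma=1-2/q>0$. H\"older's inequality and \eqref{eq:P2} give
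\[
E^{1+\gamma}\le\|w\|_1^{2\gamma}\|w\|_q^2\le4C_\Omega^2\|\nabla w\|_2^2=-2C_\Omega^2E'.
\]
Thus $(E^{-\gamma})'\ge\gamma/(2C_\Omega^2)$ as long as $E>0$, which bounds $E(s)$ independently of $\psi$. Since $|\psi_\Omega|\le1/|\Omega|$, we obtain $K$ such that $\|\T(s)\psi\|_2\le K\|\psi\|_1$ for all $\psi\in L^2(\Omega)$. By self-adjointness, $|\int_\Omega\psi\,\T(s)g|\le K\|\psi\|_1\|g\|_2$, which proves \eqref{eq:ultra}. The continuity assertion follows from \eqref{eq:ultra} and $p(t)=\T(s)p(t-s)$.

The function $p(s)$ has integral $1$, so it is positive in $\Omega$ by (F3). Hence we can choose $\delta>0$ so small that the set $B=\{p(s)<\delta\}$ satisfies $K|B|^{1/2}\le1/2$. Applying $\T(s)$ to the inequality $p(s)\ge\delta(1-\mathbf{1}_B)$ and using \eqref{eq:ultra}, we get
\[
p(\tau)\ge\delta\bigl(1-\T(s)\mathbf{1}_B\bigr)\ge\delta/2 .
\]
By (F2), this lower bound persists for all $t\ge\tau$.
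\end{proof}

The second lemma provides a bounded solution of $-\nabla\cdot\bF=h$ with $\mathbf{n}\cdot\bF=0$. Since $\bF$ need not be a gradient, no elliptic equation has to be solved.

\begin{lemma}\label{lem:div}
Let $I$ be a compact interval, and let $h\in C(I;L^\infty(\Omega))$ have mean zero at each time. Then there is $\bF\in L^\infty(I;L^\infty(\Omega)^n)$ such that, for all $t\in I$ and $\phi\in H^1(\Omega)$,
\begin{equation}\label{eq:div}
\int_\Omega\bF(t)\cdot\nabla\phi=\int_\Omega h(t)\,\phi .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $h$ does not depend on time. By \eqref{eq:P1},
\[
\Bigl|\int_\Omega h\phi\Bigr|=\Bigl|\int_\Omega h(\phi-\phi_\Omega)\Bigr|\le C_\Omega\|h\|_\infty\|\nabla\phi\|_1 .
\]
So $\nabla\phi\mapsto\int_\Omega h\phi$ is a well-defined bounded functional on a subspace of $L^1(\Omega)^n$. By the Hahn-Banach theorem, it is represented by a field $\bF$ with $\|\bF\|_\infty\le C_\Omega\|h\|_\infty$.

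In general, we only have to make this choice measurable in $t$. Sampling $h$ on fine partitions of $I$ gives step functions $h_k$, $k\ge0$, with $\sup_t\|h(t)-h_k(t)\|_\infty\le2^{-k}$. Apply the first case to the finitely many values of each term in $h=h_0+\sum_k(h_{k+1}-h_k)$. The resulting series of step functions converges in $L^\infty(\Omega)^n$ uniformly on $I$, and its sum satisfies \eqref{eq:div}.
\end{proof}

We can now solve Problem \ref{prob}. The following statement contains \cite[Theorem IV.13]{EKKB}.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded connected Lipschitz domain, and let $t_f>0$. Let $y^0\in L^2(\Omega)$ and $f\in W^{1,\infty}(\Omega)$ be probability densities, with $f\ge c$ for a constant $c>0$. Then there is $\bv\in L^\infty([0,t_f];L^\infty(\Omega)^n)$ for which \eqref{eq:sys} has a unique solution $y$, and $y(t_f)=f$.
\end{theorem}

\begin{proof}
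Put $\tau=t_f/2$, $\theta(t)=\max\{0,(t-\tau)/\tau\}$, and $p(t)=\T(t)y^0$. Define
\[
y=(1-\theta)p+\theta f .
\]
Then $y\in W$, $y(0)=y^0$, and $y(t_f)=f$. On $I=[\tau,t_f]$, Lemma \ref{lem:heat} shows that $y\ge\min\{m,c\}>0$ and that $y$ and $f-p$ belong to $C(I;L^\infty(\Omega))$. Since $h=f-p$ has mean zero, Lemma \ref{lem:div} gives a bounded field $\bF$ satisfying \eqref{eq:div}. Set
\begin{equation}\label{eq:control}
\bv=\mathbf{0}\ \text{ on }[0,\tau],\qquad
\bv=\frac{\theta\nabla f+\theta'\bF}{y}\ \text{ on }(\tau,t_f].
\end{equation}
The numerator is bounded and the denominator is bounded away from zero, so $\bv\in L^\infty([0,t_f];L^\infty(\Omega)^n)$.

For $t<\tau$ we have $y=p$, and \eqref{eq:weak} holds. For almost every $t>\tau$ and all $\phi\in H^1(\Omega)$,
\begin{align*}
\langle y_t,\phi\rangle&+\int_\Omega\nabla y\cdot\nabla\phi\\
&=(1-\theta)\Bigl[\langle p_t,\phi\rangle+\int_\Omega\nabla p\cdot\nabla\phi\Bigr]\\
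&\quad+\theta'\int_\Omega(f-p)\phi+\theta\int_\Omega\nabla f\cdot\nabla\phi\\
&=\int_\Omega(\theta'\bF+\theta\nabla f)\cdot\nabla\phi
=\int_\Omega y\,\bv\cdot\nabla\phi,
\end{align*}
because the bracket vanishes. Hence $y$ is a solution of \eqref{eq:sys}. Uniqueness was shown after Definition \ref{def:sol}.
\end{proof}

\subsection{Controllability of the Advection-Diffusion-Reaction System}

The proof of the main theorem is complete. We add a short derivation of its counterpart for agents that switch between discrete states \cite[Theorem IV.20]{EKKB}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph on $\mathcal{V}=\{1,\dots,N\}$, and let $D_k>0$. For $k\in\mathcal{V}$, consider
\begin{equation}\label{eq:hyb}
\begin{aligned}
(y_k)_t={}&D_k\Delta y_k-\nabla\cdot(\bv_ky_k)\\
&+\sum_{(j,k)\in\mathcal{E}}u_{jk}(t)y_j-\sum_{(k,j)\in\mathcal{E}}u_{kj}(t)y_k,
\end{aligned}
\end{equation}
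with $y_k(0)=y_k^0$ and $\mathbf{n}\cdot(D_k\nabla y_k-\bv_ky_k)=0$. The factor $D_k$, which is absent from the boundary condition printed in \cite{EKKB}, makes this the zero-flux condition. Solutions are understood as in Definition \ref{def:sol}. For bounded controls, the associated bilinear form is measurable in time, uniformly bounded on $H^1(\Omega)^N$, and coercive after adding a multiple of the $L^2$ inner product. Lions' theorem \cite[Chapter XVIII]{DaL} then gives a unique solution in $W^N$.

As in \cite{EKKB}, we first adjust the mass of each component and then its shape. For the masses we use the observation from \cite{EDKB} that the edges of a strongly connected graph positively span all mass-preserving directions.

\begin{corollary}
Let $\Omega$ and $t_f$ be as in Theorem \ref{thm:main}, and let $\mathcal{G}$ be strongly connected. Suppose that $0\le y_k^0\in L^2(\Omega)$, that $f_k\in W^{1,\infty}(\Omega)$ with $f_k\ge c>0$, and that $\sum_k\int_\Omega y_k^0=\sum_k\int_\Omega f_k$. Then there are $\bv_k\in L^\infty([0,t_f];L^\infty(\Omega)^n)$ and non-negative $u_{ij}\in L^\infty(0,t_f)$ for which the solution of \eqref{eq:hyb} satisfies $y_k(t_f)=f_k$ for all $k$.
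\end{corollary}

\begin{proof}
Put $\tau=t_f/3$, and take $\bv_k=\mathbf{0}$ on $[0,2\tau]$. For bounded non-negative rates, testing with the negative parts $y_k^-$ gives $\frac{d}{dt}\sum_k\|y_k^-\|_2^2\le C\sum_k\|y_k^-\|_2^2$ on this interval, so $y_k\ge0$ there. Testing with $1$ shows that the masses $\mu_k=\int_\Omega y_k$ satisfy
\begin{equation}\label{eq:mass}
\dot{\boldsymbol{\mu}}=\sum_{(i,j)\in\mathcal{E}}u_{ij}\,\mu_i\,(\mathbf{e}_j-\mathbf{e}_i),
\end{equation}
where $\mathbf{e}_1,\dots,\mathbf{e}_N$ is the standard basis of $\mathbb{R}^N$.

On $[0,\tau]$, let all rates equal $1$. Then $\dot\mu_j+N\mu_j\ge\sum_{i:(i,j)\in\mathcal{E}}\mu_i\ge0$. Positivity on $(0,\tau]$ therefore spreads along edges from a vertex with positive initial mass, and every $\mu_k(\tau)$ is positive.

On $[\tau,2\tau]$, let $\boldsymbol{\lambda}$ be the affine path from $\boldsymbol{\mu}(\tau)$ to $(\int_\Omega f_k)_k$. Its entries are bounded away from zero. Its constant velocity has zero sum, so it is a non-negative combination of vectors $\mathbf{e}_j-\mathbf{e}_i$ with $i,j\in\mathcal{V}$. Expanding each of these along a directed path from $i$ to $j$ gives $\dot{\boldsymbol{\lambda}}=\sum_{(i,j)\in\mathcal{E}}a_{ij}(\mathbf{e}_j-\mathbf{e}_i)$ with $a_{ij}\ge0$. With the bounded rates $u_{ij}=a_{ij}/\lambda_i$, the path $\boldsymbol{\lambda}$ solves \eqref{eq:mass}. Hence $\mu_k(2\tau)=\int_\Omega f_k$.

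On $[2\tau,t_f]$, let all rates vanish, so that the equations decouple. After dividing $y_k$ by its mass and rescaling time by $D_k$, Theorem \ref{thm:main} provides $\bv_k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

On a bounded connected Lipschitz domain, the bounded control \eqref{eq:control} steers any square-integrable probability density to any uniformly positive probability density in $W^{1,\infty}$ in a prescribed time. The proof is short because the trajectory \eqref{eq:path} lets the heat flow continue, so the control never has to cancel its diffusive flux. Apart from connectedness, the geometry of the domain enters only through the inequalities \eqref{eq:P1} and \eqref{eq:P2}. We have not addressed the smallest possible size of the control, or its realization by a local feedback law on nonsmooth domains.

\begin{thebibliography}{99}

\bibitem{AEG}
W. Arendt, A. F. M. ter Elst, and J. Gl\"uck. Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. arXiv:1909.12194, 2019.

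\bibitem{Bar}
V. Barbu. Exact controllability of Fokker-Planck equations and McKean-Vlasov SDEs. \emph{SIAM J. Control Optim.}, 61(3):1805--1818, 2023.

\bibitem{Bla}
A. Blaqui\`ere. Controllability of a Fokker-Planck equation, the Schr\"odinger system, and a related stochastic optimal control (revised version). \emph{Dynamics and Control}, 2:235--253, 1992.

\bibitem{BB}
J. Bourgain and H. Brezis. On the equation $\operatorname{div}Y=f$ and application to control of phases. \emph{J. Amer. Math. Soc.}, 16:393--426, 2003.

\bibitem{Dai}
P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. \emph{Appl. Math. Optim.}, 23:313--329, 1991.

\bibitem{DaL}
R. Dautray and J.-L. Lions. \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, volume 5. Springer, 1992.

\bibitem{DL}
M. Duprez and P. Lissy. Bilinear local controllability to the trajectories of the Fokker-Planck equation with a localized control. arXiv:1909.02831, 2019.

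\bibitem{Ela}
K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

\bibitem{EDKB}
K. Elamvazhuthi, V. Deshmukh, M. Kawski, and S. Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part I: Global controllability and rational feedbacks. arXiv:1703.08243, 2017.

\bibitem{EKB}
K. Elamvazhuthi, H. Kuiper, and S. Berman. Controllability to equilibria of the 1-D Fokker-Planck equation with zero-flux boundary condition. arXiv:1703.07306, 2017.

\bibitem{EKKB}
K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman. Bilinear controllability of a class of advection-diffusion-reaction systems. arXiv:1711.01696, 2017.

\bibitem{Eva}
L. C. Evans. \emph{Partial Differential Equations}. American Mathematical Society, second edition, 2010.

\bibitem{Gri}
P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

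\bibitem{Hor}
L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem{Leo}
G. Leoni. \emph{A First Course in Sobolev Spaces}. American Mathematical Society, 2009.

\bibitem{Mos}
J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{Nas}
J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem{Ouh}
E. M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.

\bibitem{Por}
A. Porretta. On the planning problem for the mean field games system. \emph{Dyn. Games Appl.}, 4:231--256, 2014.

\end{thebibliography}
\end{document}
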